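# Guaranteeing Revenue under Market Shrinkage, Externalities, and Unknown Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller knows the valuations of $n$ risk-neutral bidders and the probability $p$ with which each remains in a shrinking market, but not how their departures are correlated. Valuations are arbitrary functions on a fixed finite set of outcomes, so bidders may care about what others receive. Any bidder can avoid paying by staying away. We determine the revenue the seller can guarantee in every such market, up to a factor of $O(\log^2 n/(1-p))$. A posted-price mechanism attains this guarantee. It uses lotteries to sell selected bidders benefits that the other selected bidders cannot free ride on. We show that some correlation holds every mechanism to within that factor of the posted-price revenue, even a mechanism designed for that correlation. For each fixed $p$, the factor $\log^2 n$ is tight. As a consequence, for fixed $p$, the guaranteed revenue equals the hereditary discrepancy of the valuations up to polylogarithmic factors. Our main technique is a construction of correlated participation from convex geometry and a fixed-point argument.

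## 1 Introduction

When a market shrinks, the seller loses more than the buyers who leave. He also loses the ability to tell a buyer who has left from one who declines to pay. This matters whenever an allocation affects people other than its recipient. A store benefits when its mall gains an anchor tenant, and a firm suffers when a competitor obtains a license. Such a buyer will pay only for the difference that her own participation makes.

Balcan, Prasad, and Sandholm [3] introduced a model of shrinking multi-item markets in which the seller knows a population $S$ of bidders and a random subset $S_0$ participates. Their guarantees require a known distribution of $S_0$ and structural assumptions such as winner monotonicity. They also show that *allocational* valuations, which depend on what other bidders receive, can make revenue collapse. They ask whether a robust auction exists when the distribution of $S_0$ is unknown. The question is a natural one, since departures often have common causes that are harder to estimate than the overall attrition rate.

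In this paper we answer the max-min form of this question, with no assumption on the valuations. The seller knows only that each bidder participates with probability $p$, and he maximizes his worst-case expected revenue. We allow lotteries, let bidders stay away strategically, and assume that the available outcomes do not depend on who participates. Our answer is that, up to logarithmic factors, the only revenue that survives unknown correlation comes from benefits that lotteries can make private.

### 1.1 Summary of contributions

Let $K\subseteq\mathbb R^n$ be the set of expected value vectors that lotteries over outcomes can give the bidders. Suppose the projection of $K$ onto a set $J$ of bidders contains an axis-parallel box with side lengths $a_i$. Then the seller can raise the value of any $i\in J$ by $a_i$ without affecting the rest of $J$, and can post the price $a_i$ for doing so. Let $\mathsf{Box}(K)$ be the largest possible sum of side lengths. These prices earn $p\cdot\mathsf{Box}(K)$ under every correlation.

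Our main theorem shows that no mechanism guarantees much more. Below, $\mathcal D_p$ is the set of participation distributions with all marginals equal to $p$. The best revenue that can be guaranteed over $\mathcal D_p$ is $\mathsf{Rob}_p$, and $\mathsf{OPT}(D)$ is the optimal revenue of a seller who knows $D$. Section 2 gives the formal model.

**Theorem 1.1.** *There is a universal constant $C$ such that, for all $p\in(0,1)$ and all known valuations of $n$ bidders over a fixed finite set of outcomes,*

$$p\,\mathsf{Box}(K)\;\le\;\mathsf{Rob}_p\;\le\;\min_{D\in\mathcal D_p}\mathsf{OPT}(D)\;\le\;\frac{C\log^2(2n)}{1-p}\cdot p\,\mathsf{Box}(K).$$

**Theorem 1.2.** *There is a universal constant $c>0$ such that, for every $p\in(0,1)$, there are markets with arbitrarily large $n$ in which $\mathsf{Rob}_p\ge c\,p^2\log^2 n\cdot\mathsf{Box}(K)>0$.*

Thus, for fixed $p$, the worst-case approximation ratio of these posted prices is $\Theta(\log^2 n)$. The prices depend on neither $p$ nor $D$.

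In Section 3 we show by example how correlation destroys revenue. We then reduce the upper bound to finding a random vector whose coordinates are small and whose density changes slowly along $K-K$.

In Section 4 we construct this vector, which is the main technical contribution of the paper, and prove Theorem 1.1. We then relate $\mathsf{Rob}_p$ to hereditary discrepancy. We also give a version for private valuations, with an additional loss inversely proportional to the smallest probability of a type.

In Section 5 we prove Theorem 1.2. Our results are structural, and we do not give an efficient algorithm for finding the best box.

### 1.2 Related work

**Shrinking markets.** Balcan et al. [3] compare the revenue of a rich auction class with the welfare of the full market. We compare posted prices with the best possible mechanism in each market. Their exponential loss for allocational valuations arises because valuable allocations vanish when their recipients leave. In our model the outcomes remain available, and the loss comes from incentives. Dobzinski and Uziely [13] study the departure of one bidder from a single-item auction.

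**Externalities and free riding.** Jehiel et al. [17] study auctions with externalities and endogenous participation constraints. Mailath and Postlewaite [19], Segal [24], and Al-Najjar and Smorodinsky [2] show that noise makes most agents in a large group nonpivotal. Neeman [21] shows that free riding can persist under correlation. Chamberlain and Rothschild [10] show that an uncertain common bias lowers the probability of a decisive vote to order $1/n$, which is the effect in our first example. Our theorem quantifies this effect for every finite outcome set and valuation profile, and supplies a nearly matching mechanism.

**Correlation-robust mechanism design.** Carroll [9] optimizes against the worst joint distribution with given marginals in a screening problem. Bei et al. [4] and He and Li [16] do so for single-item auctions. Brooks and Du study informationally robust auctions [7] and the financing of a public good [8]. The divergence of the allocation rule is central in [7], as it is here.

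**Convex geometry and privacy.** The random vectors we need are the noise distributions of pure differential privacy. Our construction builds on the recursive $K$-norm mechanism of Hardt and Talwar [15], whose Euclidean error is within $O(\log^{3/2}n)$ of a volume bound. Their analysis assumed the slicing conjecture, since proved by Klartag and Lehec [18]. Nikolov et al. [22] pass from Euclidean error to maximum error using minimax and medians of independent copies. To reach the tight exponent, we instead give each level of the recursion its own coordinate weights and choose all the weights together as a fixed point. Integration by parts over random biases also underlies fingerprinting arguments [14]. Discrepancy has been used for fair division with externalities by Connor et al. [11].

## 2 Problem formulation

**Outcomes and valuations.** There is a set $S=\{1,\dots,n\}$ of risk-neutral bidders with quasilinear utilities and a finite set $\Gamma$ of outcomes, such as allocations of items. Bidder $i$ has an arbitrary valuation $v_i:\Gamma\to\mathbb R$, known to the seller. She experiences the outcome whether or not she bids. Every outcome is available regardless of who bids. Let

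$$K=\operatorname{conv}\{(v_1(\alpha),\dots,v_n(\alpha)):\alpha\in\Gamma\}.$$

We identify a lottery with its value vector in $K$. For $X\subseteq\mathbb R^n$ and $J\subseteq S$, let $X_J\subseteq\mathbb R^J$ be the coordinate projection of $X$. Its $|J|$-dimensional volume is $\operatorname{vol}(X_J)$, with $\operatorname{vol}(X_\emptyset)=1$.

**Mechanisms.** For each set $T\subseteq S$ of participants, a mechanism $M$ specifies a lottery $x(T)\in K$ and payments $\pi_i(T)\in\mathbb R$ for $i\in T$. Its revenue is $\mathsf{Rev}_M(T)=\sum_{i\in T}\pi_i(T)$. We require that no participant prefers to stay away:

$$x_i(T)-\pi_i(T)\ge x_i(T\setminus\{i\})\qquad\text{for all }i\in T\subseteq S.\tag{1}$$

If there are no externalities and absent bidders receive nothing, this is ordinary individual rationality. By (1), revenue is at most

$$\mathsf{Piv}_x(T)=\sum_{i\in T}\big(x_i(T)-x_i(T\setminus\{i\})\big).$$

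Every rule $x$ earns exactly this amount when its payments make (1) tight.

**Market uncertainty.** The set of participants $S_0$ is drawn from a distribution $D$ over $2^S$. Let $\mathcal D_p$ contain the distributions with $\Pr(i\in S_0)=p$ for all $i$. Define

$$\mathsf{OPT}(D)=\max_x\ \mathbb E_{S_0\sim D}[\mathsf{Piv}_x(S_0)],\qquad \mathsf{Rob}_p=\sup_M\ \min_{D\in\mathcal D_p}\mathbb E_{S_0\sim D}[\mathsf{Rev}_M(S_0)].$$

Clearly $\mathsf{Rob}_p\le\mathsf{OPT}(D)$ for every $D\in\mathcal D_p$.

The benchmark $\mathsf{OPT}(D)$ also covers indirect and Bayesian mechanisms. Consider any game in which each bidder learns only whether she is present, absent bidders pay nothing, and a present bidder can act as if absent. Fix a Bayes–Nash equilibrium, and let $x(T)$ be its lottery when $S_0=T$. Staying away is not a profitable deviation, so (1) holds in expectation conditional on $i\in S_0$. Hence expected revenue is at most $\mathsf{OPT}(D)$.

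**Boxes.** A *box* is a set $\prod_{i\in J}[z_i,z_i+a_i]\subseteq K_J$, where $J\subseteq S$ and all $a_i>0$. We write $\mathsf{Box}(K)$ for the maximum of $\sum_{i\in J}a_i$ over all boxes.

## 3 Correlation can destroy revenue

Consider one public project that every bidder values at $1$. Here $\mathsf{Box}(K)=1$. If everyone participates, the seller earns $n$ by building only when everyone pays. If bidders participate independently with probability $1/2$, majority rule still earns $\Theta(\sqrt n)$.

Now draw $\theta$ uniformly from $[0,1]$, and let bidders participate independently with probability $\theta$. The marginals are still $1/2$. Fix any rule, and let $\varphi(\theta)$ be the probability that it builds the project given $\theta$. Differentiating with respect to each bidder's participation probability shows that $\mathbb E[\mathsf{Piv}_x(S_0)\mid\theta]=\theta\varphi'(\theta)$. Revenue is therefore at most

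$$\int_0^1\theta\varphi'(\theta)\,d\theta=\varphi(1)-\int_0^1\varphi(\theta)\,d\theta\le1.$$

The same market shows that Theorem 1.1 needs the factor $1/(1-p)$. Let $p\ge3/4$ and $k=\lceil 1/(2(1-p))\rceil\le n$. Building only when $k$ designated bidders all pay guarantees $k(1-k(1-p))\ge 1/(8(1-p))$.

With many outcomes, one common shock is not enough, because the seller can make groups of bidders compete. We need shocks in all directions along which the seller can move values. They must also be small enough in every coordinate to keep participation probabilities below one.

**Definition 3.1.** A random vector $Y\in\mathbb R^n$ is *$(X,L)$-flat* if it has an even, everywhere positive, log-concave density $f$ such that $f(y+sx)\le e^{L|s|}f(y)$ for all $y\in\mathbb R^n$, $x\in X$, and $s\in\mathbb R$.

Marginals and convolutions preserve log-concavity. Integrating the defining inequality therefore gives two closure properties.

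- If $Y$ is $(X,L)$-flat and $G$ is a surjective linear map, then $GY$ is $(GX,L)$-flat.
- If $Y$ is $(X,L)$-flat, $Y'$ is $(X',L')$-flat, and they are independent, then $Y+Y'$ is $(X+X',L+L')$-flat.

**Lemma 3.2.** *Let $Y$ be $(K-K,L)$-flat with $\Pr(|Y_i|\ge r)\le1/n$ for all $i$, where $r>0$. Let $\rho=\max_i\operatorname{vol}(K_{\{i\}})$. For every $p\in(0,1)$ there is $D\in\mathcal D_p$ with*

$$\mathsf{OPT}(D)\le\frac{rL}{\ln(1/p)}+\rho.$$

*Proof.* Let $h=\ln(1/p)$, and let $\operatorname{clip}$ truncate a number to $[-1,1]$. Put

$$\theta_i(y)=c_i\exp\big(h\operatorname{clip}(y_i/r)\big),$$

where $c_i$ is chosen so that $\mathbb E[\theta_i(Y)]=p$. Since $Y$ is symmetric, Jensen's inequality gives $c_i\le p$, so $\theta_i\le1$. Given $Y$, include each bidder $i$ in $S_0$ independently with probability $\theta_i(Y)$. This defines $D\in\mathcal D_p$.

Fix a rule $x$, and define

$$g(y)=\mathbb E[x(S_0)\mid Y=y]-x(\emptyset),\qquad u_i(y)=\mathbb E\big[\mathbf 1_{i\in S_0}\big(x_i(S_0)-x_i(S_0\setminus\{i\})\big)\mid Y=y\big].$$

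The map $g$ is Lipschitz and takes values in $K-K$. It is a multilinear polynomial in $\theta_1,\dots,\theta_n$, and $u_i=\theta_i\,\partial g_i/\partial\theta_i$. Hence $\partial g_i/\partial y_i$ equals $(h/r)u_i$ when $|y_i|<r$, and equals zero when $|y_i|>r$. Since $|u_i|\le\rho$,

$$\mathbb E[\mathsf{Piv}_x(S_0)]=\sum_i\mathbb E[u_i(Y)]\le\frac rh\,\mathbb E[\operatorname{div}g(Y)]+\rho.$$

The density $f$ of $Y$ is locally Lipschitz. Wherever it is differentiable, flatness gives $|\langle\nabla f,z\rangle|\le Lf$ for all $z\in K-K$. Integration by parts yields

$$\mathbb E[\operatorname{div}g(Y)]=-\int\langle\nabla f,g\rangle\le L.$$

There is no boundary term, because $g$ is bounded and a smooth cutoff at radius $R$ contributes $O(1/R)$. $\square$

## 4 Main guarantee for posted prices

The mechanism is as follows.

---

**Mechanism $\mathcal P$**

(1) Choose a box $\prod_{i\in J}[z_i,z_i+a_i]\subseteq K_J$ attaining $\mathsf{Box}(K)$.

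(2) For each $I\subseteq J$, fix a lottery $x^I\in K$ with $x^I_i=z_i+a_i\mathbf 1_{i\in I}$ for all $i\in J$.

(3) Offer each bidder $i\in J$ her own *switch* at price $a_i$. Run $x^I$, where $I$ is the set of buyers.

---

A bidder in $J$ gains exactly $a_i$ from her switch, whatever the others do. Bidders outside $J$ have no influence and pay nothing. So (1) holds when all participants in $J$ buy, and the expected revenue is $p\,\mathsf{Box}(K)$ for every $D\in\mathcal D_p$.

At an arbitrarily small loss, $\mathcal P$ can be run as an affine maximizer. Its range is $\{x^I\}$, its weights are one on $J$ and zero elsewhere, and it boosts $x^I$ by $-(1-\varepsilon)\sum_{i\in I}a_i$. On truthful reports it chooses $I=S_0\cap J$ and charges each member $(1-\varepsilon)a_i$. In this form it is truthful in expectation even if the seller is wrong about the valuations.

It remains to prove the upper bound. We compare both posted-price revenue and optimal revenue with a volume parameter, defined for compact convex $X\subseteq\mathbb R^n$ by

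$$V(X)=\max_{J\ne\emptyset}\big(|J|!\,\operatorname{vol}(X_J)\big)^{1/|J|}.$$

We use three published results.

- **Integer cells** (Vershynin [25, Theorem 2.4]). A finite set $E\subseteq\mathbb Z^k$ satisfies $|E|\le1+\sum_{I\ne\emptyset}\nu_I$, where $\nu_I$ is the number of unit cells of $\mathbb Z^I$ contained in $\operatorname{conv}(E_I)$.
- **Slicing** (Klartag and Lehec [18, (5) and (6)]). An even log-concave density on $\mathbb R^j$ with covariance $\Sigma$ is at most $C_0^j/\sqrt{\det\Sigma}$ everywhere, for a universal constant $C_0$.
- **Exponential tails** (see [6, Chapter 2]). A real random variable $\xi$ with an even log-concave density and variance at most $\sigma^2$ satisfies $\mathbb E\exp(|\xi|/(C_1\sigma))\le2$, for a universal constant $C_1$.

The first lemma is a short consequence of Vershynin's theorem.

**Lemma 4.1.** $\mathsf{Box}(K)\ge V(K)/8$.

*Proof.* Assume $V=V(K)>0$. Let $J$ attain $V$, and put $k=|J|$, $\tau=V/(4k)$, and $b_j=(4k)^j/j!$. By averaging, some translate of the lattice $\tau\mathbb Z^J$ has at least $\operatorname{vol}(K_J)/\tau^k=b_k$ points in $K_J$. For $I\subseteq J$, the projection $K_I$ contains at most $\operatorname{vol}(K_I)/\tau^{|I|}\le b_{|I|}$ cells of the projected lattice.

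We have $b_{j+1}\ge4b_j$ for $j<k$, so $b_j\le2^{-k}b_k$ for $j\le k/2$. Fewer than $2^k$ sets $I$, including the empty set, have $|I|\le k/2$. Together they contribute less than $b_k$ to Vershynin's bound. Hence some $K_I$ with $|I|>k/2$ contains a cube of side $\tau$, and $\mathsf{Box}(K)\ge k\tau/2=V/8$. $\square$

We now construct a flat vector whose size is controlled by $V$. This requires tracking projections in all directions. Let $\mu_j(X)$ be the maximum of $\operatorname{vol}(UX)$ over $j\times n$ matrices $U$ with orthonormal rows. For $1\le k\le n$, put

$$[X]_k=\max_{1\le j\le k}\big((j!)^{3/2}\mu_j(X)\big)^{1/j}.$$

This quantity is monotone under inclusion. We prove its other properties in Appendix A.

**Lemma 4.2.** *Let $X,X'\subseteq\mathbb R^n$ be nonempty, compact, and convex.*

*(a) $[GX]_k\le\|G\|\,[X]_k$ for every $n\times n$ matrix $G$, where $\|G\|$ is the operator norm.*

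*(b) $[X+X']_k^{2/5}\le[X]_k^{2/5}+[X']_k^{2/5}$.*

*(c) $[\operatorname{diag}(\sqrt w)X]_k\le V(X)$ whenever $w\ge0$ and $\sum_iw_i\le1$.*

*(d) $V(X-X)\le4V(X)$.*

In the next two lemmas, $Z\subseteq\mathbb R^n$ is nonempty, compact, convex, and symmetric about the origin. The first is a form of the volume lower bound of Hardt and Talwar [15].

**Lemma 4.3.** *If some $(Z,1)$-flat vector $N$ has covariance at most $t\cdot\mathrm{Id}$, then $[Z]_k\le\sqrt{2\pi e\,tk}$ for all $k$.*

*Proof.* Let $U$ have $j\le k$ orthonormal rows, with $\operatorname{vol}(UZ)>0$. The density $f$ of $UN$ satisfies $f(y)\ge f(0)e^{-\|y\|_{UZ}}$, where $\|\cdot\|_{UZ}$ is the norm with unit ball $UZ$. Integrating gives $1\ge f(0)\,j!\operatorname{vol}(UZ)$.

The entropy of $UN$ is at least $-\ln f(0)$, since $f$ is largest at the origin. It is at most the Gaussian entropy $\frac j2\ln(2\pi et)$. Thus $j!\operatorname{vol}(UZ)\le(2\pi et)^{j/2}$. The claim follows from $j!\le k^j$. $\square$

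Each level of our construction uses a smoothed $K$-norm distribution. Define

$$\psi_Z(y)=\min_{s\ge0,\ z\in Z}\Big(s+\tfrac{n^2}{2}\|y-sz\|_2^2\Big).$$

Let $N(Z)$ have density proportional to $e^{-\psi_Z}$, and let $\Sigma(Z)$ be its covariance. The quadratic term keeps this distribution continuous in $Z$ even when the dimension of $Z$ drops.

**Lemma 4.4.** *The vector $N(Z)$ is $(Z,1)$-flat, and $\Sigma(GZ)$ is continuous in the $n\times n$ matrix $G$. Moreover, there is a universal constant $A\ge1$ with the following property. Suppose $Z$ lies in a subspace of dimension $k\ge1$ and $[Z]_k\le8$. Then $\Sigma(Z)$ has at least $n-k$ eigenvalues equal to $n^{-2}$, and at most $k/2$ eigenvalues greater than $A/k$.*

*Proof.* The function $\psi_Z$ is even and nonnegative, with $\psi_Z(0)=0$. It is convex because the pairs $(s,sz)$ form a convex cone. For $z,z'\in Z$ we have $sz+s'z'\in(s+|s'|)Z$, so $\psi_Z(y+s'z')\le\psi_Z(y)+|s'|$. If $Z$ lies in a ball of radius $R$, then $\psi_Z(y)\ge\|y\|_2/R-1/(2n^2R^2)$. Thus the density is well defined and flat.

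The minimum defining $\psi_Z(y)$ may be restricted to $s\le n^2\|y\|_2^2/2$. Hence $\psi_{GZ}(y)$ is continuous in $G$. Dominated convergence gives continuity of $\Sigma(GZ)$.

Now let $F\supseteq Z$ have dimension $k$. Writing $y=y_F+y_\perp$, we have $\psi_Z(y)=\psi_Z(y_F)+n^2\|y_\perp\|_2^2/2$. So $N(Z)$ is the sum of a vector $N_F\in F$ and an independent Gaussian on $F^\perp$ with covariance $n^{-2}\mathrm{Id}$. This gives the first claim about eigenvalues.

Convexity and integration by parts on $F$ give

$$\mathbb E[\psi_Z(N_F)]\le\mathbb E\langle N_F,\nabla\psi_Z(N_F)\rangle=k.$$

By Markov's inequality, $\psi_Z(N_F)\le2k$ with probability at least $1/2$. On this event,

$$N_F\in2kZ',\qquad\text{where }Z'=Z+\frac1{n\sqrt k}B_2$$

and $B_2$ is the Euclidean unit ball. Since $\mu_j(B_2)\le2^j$, we have $[B_2]_k\le2k^{3/2}$. Lemma 4.2(b) then gives $[Z']_k\le C_2:=(8^{2/5}+2^{2/5})^{5/2}$.

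Suppose that $j>k/2$ eigenvalues exceed $A/k$. Their eigenvectors lie in $F$, because $A/k\ge n^{-2}$, so $j\le k$. Let $U$ have these orthonormal eigenvectors as rows. By slicing, the density of $UN_F$ is at most $(C_0\sqrt{k/A})^j$. Using $j!\ge(j/e)^j\ge(k/(2e))^j$, we obtain

$$\frac12\le\Pr(UN_F\in2kUZ')\le\Big(C_0\sqrt{k/A}\Big)^j\frac{(2kC_2)^j}{(j!)^{3/2}}\le\left(\frac{2(2e)^{3/2}C_0C_2}{\sqrt A}\right)^j.$$

This is false for a sufficiently large universal $A$. $\square$

Lemma 4.4 suggests a recursion: keep the noise in directions of small variance, and pass the remaining directions to the next level. With fixed coordinate weights, this controls only an average of the coordinate variances. We need to control every coordinate at every level, so the weights must change between levels. Changing them could inflate the remaining body at each step. We prevent this by making the weights vary slowly, so that each level anticipates the needs of later ones.

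**Lemma 4.5.** *Let $X\subseteq\mathbb R^n$ be nonempty, compact, convex, and symmetric, with $V(X)\le1$. Let $L=\lfloor\log_2n\rfloor+1$. There is an $(X,L)$-flat vector $Y$ with $\Pr(|Y_i|\ge C_3L)\le1/n$ for all $i$, where $C_3$ is universal.*

*Proof.* Fix a universal integer $\Delta\ge2$ such that

$$(2\pi eA)^{1/5}\sum_{u>\Delta}2^{-u/10}\le1.\tag{2}$$

Let $k_\ell=\lfloor n/2^\ell\rfloor$, so that $k_{\ell+1}=\lfloor k_\ell/2\rfloor$ and $k_L=0$. Call positive vectors $w^0,\dots,w^{L-1}\in\mathbb R^n$ *admissible* if

$$\sum_iw_i^\ell\le1\qquad\text{and}\qquad w_i^\ell\le2^{|\ell-m|/\Delta}w_i^m\quad\text{for all }i,\ell,m.$$

*Step 1: the recursion.* Fix admissible weights. Put $H_\ell=\operatorname{diag}(\sqrt{w^\ell})$ and $X_0=X$. For $\ell=0,\dots,L-1$, obtain $P_\ell$ from $\Sigma(H_\ell X_\ell)$ by replacing each eigenvalue $\lambda$ with $\min\{1,A/(k_\ell\lambda)\}$. Define

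$$Z_\ell=H_\ell^{-1}P_\ell H_\ell X_\ell,\qquad X_{\ell+1}=H_\ell^{-1}(\mathrm{Id}-P_\ell)H_\ell X_\ell,\qquad Y^\ell=H_\ell^{-1}P_\ell\,N(H_\ell X_\ell).$$

The matrix $P_\ell$ is invertible, so $Y^\ell$ is $(Z_\ell,1)$-flat. An eigenvalue $\lambda$ of $\Sigma(H_\ell X_\ell)$ becomes an eigenvalue of $\operatorname{Cov}(H_\ell Y^\ell)$ that is at most $\min\{\lambda,A/k_\ell\}$. All these sets are symmetric, so

$$X_\ell\subseteq X_{\ell+1}+Z_\ell\qquad\text{and}\qquad X_{\ell+1}\subseteq X_\ell+Z_\ell.\tag{3}$$

*Step 2: the remaining body stays small.* We claim that $[H_\ell X_\ell]_{k_\ell}\le8$ for all $\ell<L$. Let $b=\max\{0,\ell-\Delta\}$. For $m<b$, apply Lemma 4.3 to $H_mY^m$, and then Lemma 4.2(a) to $H_bH_m^{-1}$. This gives

$$[H_bZ_m]_{k_\ell}\le2^{(b-m)/(2\Delta)}\sqrt{2\pi eA\,k_\ell/k_m}\le\sqrt{2\pi eA}\;2^{-(\ell-m)/4}.$$

By (3), $X_b\subseteq X+\sum_{m<b}Z_m$. Lemma 4.2(c) gives $[H_bX]_{k_\ell}\le1$. Combining these bounds through Lemma 4.2(b) and (2) yields $[H_bX_b]_{k_\ell}^{2/5}\le2$.

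The set $H_\ell X_\ell$ is obtained from $H_bX_b$ by at most $\Delta$ maps of the form $H_{m+1}H_m^{-1}(\mathrm{Id}-P_m)$. Each has norm at most $2^{1/(2\Delta)}$. Hence $[H_\ell X_\ell]_{k_\ell}\le\sqrt2\cdot2^{5/2}=8$.

*Step 3: the dimension halves.* We show by induction that $\dim X_\ell\le k_\ell$. This holds for $\ell=0$. If it holds at level $\ell$, then Step 2 and Lemma 4.4 show that $\mathrm{Id}-P_\ell$ has rank at most $\lfloor k_\ell/2\rfloor=k_{\ell+1}$. Thus $X_L=\{0\}$, and (3) gives

$$X\subseteq Z_0+\dots+Z_{L-1}.\tag{4}$$

Lemma 4.4 and the eigenvalue bound from Step 1 also give

$$\sum_iw_i^\ell\operatorname{Var}(Y_i^\ell)=\operatorname{tr}\operatorname{Cov}(H_\ell Y^\ell)\le k_\ell\cdot\frac A{k_\ell}+n\cdot n^{-2}\le2A.\tag{5}$$

*Step 4: choosing the weights.* Let $\mathcal Q$ be the compact convex set of nonnegative arrays $(q_i^\ell)$ with $\sum_iq_i^\ell\le1$ for every $\ell<L$. Put $\kappa=\sum_{u\in\mathbb Z}2^{-|u|/\Delta}$. Each $q\in\mathcal Q$ defines admissible weights

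$$w_i^\ell=\frac1{2n}+\frac1{2\kappa}\sum_{m=0}^{L-1}2^{-|\ell-m|/\Delta}q_i^m.$$

Run the recursion with these weights, and set $\Phi(q)_i^\ell=w_i^\ell\operatorname{Var}(Y_i^\ell)/(2A)$. By (5), $\Phi$ maps $\mathcal Q$ into itself.

The map $\Phi$ is continuous. Indeed, suppose inductively that $X_\ell=G_\ell X$ for a matrix $G_\ell$ that is continuous in $q$. Then $\Sigma(H_\ell X_\ell)$ is continuous by Lemma 4.4. So are $P_\ell$, $G_{\ell+1}$, and $\operatorname{Cov}(Y^\ell)$.

Brouwer's theorem gives a fixed point $q$. At this point,

$$w_i^\ell\ge\frac{q_i^\ell}{2\kappa}=\frac{w_i^\ell\operatorname{Var}(Y_i^\ell)}{4\kappa A}.$$

Therefore $\operatorname{Var}(Y_i^\ell)\le\sigma^2:=4\kappa A$ for every $i$ and $\ell$.

*Step 5: adding the levels.* Use the weights from the fixed point, draw the $Y^\ell$ independently, and let $Y=\sum_\ell Y^\ell$. By (4), $Y$ is $(X,L)$-flat. The exponential tail bound and independence give $\mathbb E\exp(|Y_i|/(C_1\sigma))\le2^L$. Hence

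$$\Pr(|Y_i|\ge2C_1\sigma L)\le2^Le^{-2L}\le2^{-L}\le1/n.\qquad\square$$

*Proof of Theorem 1.1.* Mechanism $\mathcal P$ gives the first inequality, and Section 2 gives the second. Let $V=V(K)$. If $V=0$, all valuations are constant and $\mathsf{OPT}(D)=0$.

Otherwise, Lemma 4.2(d) lets us apply Lemma 4.5 to $X=(K-K)/(4V)$. Scaling the resulting vector by $4V$ gives a $(K-K,L)$-flat vector that satisfies Lemma 3.2 with $r=4C_3LV$. We also have $\rho\le V$ and $\ln(1/p)\ge1-p$. By Lemmas 3.2 and 4.1, some $D_p\in\mathcal D_p$ has

$$\mathsf{OPT}(D_p)\le\frac{8(4C_3+1)L^2}{1-p}\,\mathsf{Box}(K).$$

This proves the theorem for $p\ge1/2$. For $p<1/2$, draw $S_0$ from $D_{1/2}$ with probability $2p$, and let $S_0=\emptyset$ otherwise. This distribution lies in $\mathcal D_p$, and its optimal revenue is $2p\,\mathsf{OPT}(D_{1/2})$. $\square$

The proof uses only the cube found in Lemma 4.1. So a single price, common to all selected bidders, already achieves the approximation factor.

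### 4.1 Applications

#### 4.1.1 Markets without externalities

Suppose bidders have nonnegative values for their own bundles, value the empty bundle at zero, and care about nothing else. Let $W(S)$ be the maximum welfare. The seller can independently grant or withhold each bundle of an efficient allocation, so $\mathsf{Box}(K)\ge W(S)$. When either everyone or no one participates, revenue is at most $pW(S)$. Thus $\mathsf{Rob}_p=p\,\mathsf{Box}(K)=pW(S)$, and the logarithmic gap is caused entirely by externalities.

#### 4.1.2 Revenue and discrepancy

Define the hereditary discrepancy of the valuations by

$$\mathsf{herdisc}=\max_{J\subseteq S}\ \min_{\chi\in\{\pm1\}^J}\ \max_{\alpha,\beta\in\Gamma}\ \sum_{i\in J}\chi_i\big(v_i(\alpha)-v_i(\beta)\big).$$

It is small when every group of bidders can be split into two parts with nearly the same aggregate preferences.

**Corollary 4.6.** *In the setting of Theorem 1.1, there are universal constants $c,C>0$ such that*

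$$\frac{c\,p}{\log(2n)}\,\mathsf{herdisc}\;\le\;\mathsf{Rob}_p\;\le\;\frac{C\,p\log^2(2n)}{1-p}\,\mathsf{herdisc}.$$

*Proof.* On a box, every signed sum $\sum_{i\in J}\chi_ix_i$ varies by $\sum_{i\in J}a_i$. So $\mathsf{Box}(K)\le\mathsf{herdisc}$, which gives the upper bound.

Dadush et al. [12] prove that the hereditary discrepancy of vectors $u_1,\dots,u_n$ in any norm is at most

$$O(\log(2n))\cdot\max_{J\ne\emptyset}\operatorname{vol}\Big\{y\in\mathbb R^J:\big\|\textstyle\sum_{i\in J}y_iu_i\big\|\le1\Big\}^{-1/|J|}.$$

Apply this to the valuations, viewed modulo constant functions, with the norm $\max v-\min v$. The displayed set is then the polar of $(K-K)_J$. Terms of infinite volume contribute zero. The Bourgain–Milman inequality [5] states that $\operatorname{vol}(Q)\operatorname{vol}(Q^\circ)\ge c_0^k/k!$ for symmetric convex bodies $Q\subseteq\mathbb R^k$, with $c_0>0$ universal. Hence $\mathsf{herdisc}=O(\log(2n))\,V(K-K)$. Lemmas 4.2(d) and 4.1 bound this by $O(\log(2n))\,\mathsf{Box}(K)$. $\square$

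For example, suppose the seller places a facility in the plane, and each bidder has value one if it is within unit distance of her home and zero otherwise. Unit discs cut out $O(k^2)$ subsets of any $k$ points, so $\mathsf{herdisc}=O(n^{1/4})$ [20]. Some point sets have discrepancy $\Omega(n^{1/4})$ for halfplanes [1, 20], and therefore for unit discs after rescaling. For fixed $p$, the largest revenue that can be guaranteed in such a market is thus $n^{1/4}$, up to polylogarithmic factors.

### 4.2 Private valuations

Suppose bidder $i$ has valuation $v_{i,t}$ with known probability $p_{i,t}\ge p_{\min}$, for finitely many types $t$, and is otherwise absent. Assume $\sum_tp_{i,t}\le p<1$. Let $\bar n$ be the number of pairs $e=(i,t)$. Define $K\subseteq\mathbb R^{\bar n}$ with one coordinate for each pair.

**Theorem 4.7.** *A posted-price game earns at least $p_{\min}\mathsf{Box}(K)/4$ in every Bayes–Nash equilibrium, for every joint distribution with these marginals. Under some such distribution, with bidders knowing only their own types, every equilibrium of every mechanism that lets bidders stay away for free earns $O(\log^2(2\bar n)\,\mathsf{Box}(K)/(1-p))$.*

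*Proof.* Take an optimal box. Let any participant buy any switches $e\in J$, at price $a_e/2$ each. Run $x^I$, where $I$ is the set of switches bought by someone. A bidder of type $e\in J$ declines switch $e$ only if, conditional on her information, someone else buys it with probability at least $1/2$. Thus $\Pr(e\in I)\ge p_e/2$. Expected revenue is at least $\sum_{e\in J}p_ea_e/4$.

For the upper bound, define $\theta_e$ as in Lemma 3.2, with mean $p_e$. Then $\theta_e\le p_e/p$, so $\sum_t\theta_{i,t}\le1$. Given $Y$, let each bidder $i$ independently have type $t$ with probability $\theta_{i,t}(Y)$. Fix an equilibrium, and define $g$ from its expected lottery as before.

The derivative $\partial g/\partial\theta_{i,t}$ is the change in the expected lottery when bidder $i$ has type $t$ instead of being absent. Since she can stay away, type $e$ contributes at most $\mathbb E[\theta_e\,\partial g_e/\partial\theta_e]$ to revenue. This is the quantity bounded in Lemma 3.2. Lemmas 4.5, 4.2(d), and 4.1 then apply as in the proof of Theorem 1.1. $\square$

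## 5 The guarantee is tight

We construct a market in which groups of bidders compete at $\Theta(\log n)$ nested scales. For fixed $p$, a suitable mechanism earns $\Omega(\log n)$ per scale on average, while every box has constant total side length.

*Proof of Theorem 1.2.* Take a complete binary tree of depth $d\ge4/p$. Place $m=\lfloor pd/4\rfloor$ bidders at each leaf, so $n=m2^d$. Each internal node $u$, at depth $\ell(u)\in\{0,\dots,d-1\}$, has one item. An outcome awards each item to one of the two children of its node. Every bidder below the chosen child gains $2^{-\ell(u)}$, and values add across items.

*Every box is small.* Fix a box on $J$. If $|J|\le1$, its total side length is at most $2$. Suppose $|J|\ge2$. Bidders at the same leaf have identical valuations, so $J$ has at most one bidder per leaf. For $i\in J$, let $h_i\ge1$ be the depth of the highest node whose subtree contains $i$ and no other member of $J$. These subtrees are disjoint, so $\sum_{i\in J}2^{-h_i}\le1$.

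Some other $j\in J$ shares the ancestor of $i$ at depth $h_i-1$. The two bidders gain equally from items above that ancestor. From the remaining items, each gains between $0$ and $4\cdot2^{-h_i}$. So $x_i-x_j$ varies by at most $8\cdot2^{-h_i}$ on $K$, while it varies by at least $a_i$ on the box. Summing over $i$ gives $\mathsf{Box}(K)\le8$. A box on one bidder shows that $\mathsf{Box}(K)\ge1$.

*A mechanism with high revenue.* Given participants $T$, let $n_\lambda$ be their number at leaf $\lambda$. For a node $u$, let $\omega_u$ be the sum of $2^{n_\lambda}$ over its leaves, and let $\bar n_u$ be the average of $n_\lambda$ over its leaves. If $u$ has children $u'$ and $u''$, award its item to $u'$ with probability $s_u=\omega_{u'}/\omega_u$. Choose payments that make (1) tight.

Suppose a participant at a leaf $\lambda$ below $u'$ stays away. Both $\omega_{u'}$ and $\omega_u$ fall by $\delta=2^{n_\lambda-1}$, so $s_u$ falls by

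$$\frac{\delta\,\omega_{u''}}{\omega_u(\omega_u-\delta)}\ge\frac{2^{n_\lambda-1}\omega_{u''}}{\omega_u^2}.$$

By Chebyshev's sum inequality, the sum of $n_\lambda2^{n_\lambda}$ over the leaves below $u'$ is at least $\bar n_{u'}\omega_{u'}$. So these decreases, summed over the participants below $u'$, total at least $s_u(1-s_u)\bar n_{u'}/2$. The same argument applies to $u''$. Writing $\beta_u=4s_u(1-s_u)\in(0,1]$ and using $\bar n_u\le m$, we obtain

$$\mathsf{Rev}(T)\ge\frac14\sum_u2^{-\ell(u)}\beta_u\bar n_u\ge\frac14\Big(\frac{d\,|T|}{2^d}-m\sum_u2^{-\ell(u)}(1-\beta_u)\Big),\tag{6}$$

where the sums range over internal nodes.

We now show that few contests can be lopsided. Along the path to a leaf $\lambda$, multiply twice the winning probability of each child on the path. The product telescopes to $2^d2^{n_\lambda}/\omega_{\mathrm{root}}\ge2^{-m}$. Taking logarithms and averaging over all leaves gives

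$$\frac12\sum_u2^{-\ell(u)}\ln\beta_u\ge-m\ln2.$$

Since $1-\beta\le-\ln\beta$, the last sum in (6) is at most $2m$.

Every $D\in\mathcal D_p$ has $\mathbb E|S_0|=pm2^d$. Using $pd/8\le m\le pd/4$, we conclude that

$$\mathsf{Rob}_p\ge\frac{m(pd-2m)}4\ge\frac{p^2d^2}{64}.$$

Finally, $n\le4^d$ and $\mathsf{Box}(K)\le8$, which proves the theorem. $\square$

## 6 Conclusions and future research

For known valuations over a fixed outcome set, we characterized the revenue that survives unknown correlation in participation. For each fixed participation probability, selling benefits that lotteries make private is optimal within a factor of $O(\log^2n)$, and this factor cannot be improved.

Several questions remain. Can a nearly optimal box, or another mechanism with the same guarantee, be found with polynomially many calls to a winner determination routine? Can a richer class of simple mechanisms remove the dependence on $p_{\min}$ in Theorem 4.7? What is the exact approximation ratio when $p$ varies with $n$? It would also be interesting to treat markets in which departures remove outcomes, so that free riding and the loss identified by Balcan et al. [3] occur together.

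## References

[1] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 1990.

[2] N. Al-Najjar and R. Smorodinsky. Pivotal players and the characterization of influence. *Journal of Economic Theory*, 2000.

[3] M.-F. Balcan, S. Prasad, and T. Sandholm. Maximizing revenue under market shrinkage and market uncertainty. *NeurIPS*, 2022.

[4] X. Bei, N. Gravin, P. Lu, and Z. G. Tang. Correlation-robust analysis of single item auction. *SODA*, 2019.

[5] J. Bourgain and V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. *Inventiones Mathematicae*, 1987.

[6] S. Brazitikos, A. Giannopoulos, P. Valettas, and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.

[7] B. Brooks and S. Du. Optimal auction design with common values: An informationally robust approach. *Econometrica*, 2021.

[8] B. Brooks and S. Du. Robust mechanisms for the financing of public goods. Working paper, 2023.

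[9] G. Carroll. Robustness and separation in multidimensional screening. *Econometrica*, 2017.

[10] G. Chamberlain and M. Rothschild. A note on the probability of casting a decisive vote. *Journal of Economic Theory*, 1981.

[11] F. Connor, M. Dupré la Tour, V. V. Narayan, and Š. Schierreich. Tight asymptotic bounds for fair division with externalities. arXiv:2601.13287, 2026.

[12] D. Dadush, A. Nikolov, K. Talwar, and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[13] S. Dobzinski and N. Uziely. Revenue loss in shrinking markets. *EC*, 2018.

[14] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[15] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[16] W. He and J. Li. Correlation-robust auction design. *Journal of Economic Theory*, 2022.

[17] P. Jehiel, B. Moldovanu, and E. Stacchetti. How (not) to sell nuclear weapons. *American Economic Review*, 1996.

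[18] B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis*, 2025. Numbering follows arXiv:2412.15044.

[19] G. Mailath and A. Postlewaite. Asymmetric information bargaining problems with many agents. *Review of Economic Studies*, 1990.

[20] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[21] Z. Neeman. The relevance of private information in mechanism design. *Journal of Economic Theory*, 2004.

[22] A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. *STOC*, 2013.

[23] C. A. Rogers and G. C. Shephard. Some extremal problems for convex bodies. *Mathematika*, 1958.

[24] I. Segal. Contracting with externalities. *Quarterly Journal of Economics*, 1999.

[25] R. Vershynin. Integer cells in convex sets. *Advances in Mathematics*, 2005. Numbering follows arXiv:math/0403278.

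## A Omitted proof from Section 4

We first bound the volume of a linear image by volumes of coordinate projections. The argument rests on the classical convexity of volume under movements in a fixed direction [23]. For a matrix $G$, let $G_J$ be its submatrix with columns in $J$.

**Lemma A.1.** *For every compact convex $X\subseteq\mathbb R^n$ and every $j\times n$ matrix $G$,*

$$\operatorname{vol}(GX)\le\sum_{|J|=j}|\det G_J|\operatorname{vol}(X_J).$$

*Proof.* Fix all rows of $G$ except one, which we call $z$. By Fubini's theorem, $\operatorname{vol}(GX)$ is an integral of terms $\max\langle z,x\rangle-\min\langle z,x\rangle$. In each term, $x$ ranges over a slice of $X$ on which the other rows are constant. Thus $\operatorname{vol}(GX)$ is subadditive in each row.

We use induction on the number of nonzero $j\times j$ minors of $G$. If there are none, the volume is zero. Otherwise, choose $J$ with $\det G_J\ne0$. Multiplying $G$ on the left by an invertible matrix scales both sides equally, so we may assume $G_J=\mathrm{Id}$. Each entry outside the columns $J$ is then, up to sign, another minor. If $J$ gives the only nonzero minor, $G$ is the projection onto $J$ and equality holds.

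Otherwise, take $J'\ne J$ with $\det G_{J'}\ne0$, and choose $i\in J\setminus J'$. Exactly one row is nonzero in column $i$. Write it as $e_i+z$ with $z_i=0$. Let $G'$ and $G''$ be obtained by replacing this row with $e_i$ and with $z$, respectively.

Each minor of $G$ is the sum of the corresponding minors of $G'$ and $G''$. Minors of $G'$ that omit column $i$ vanish, as do minors of $G''$ that include it. So the nonzero minors of $G$ are partitioned between $G'$ and $G''$, with $J$ going to the first and $J'$ to the second. Each matrix therefore has fewer nonzero minors than $G$. The induction hypothesis and $\operatorname{vol}(GX)\le\operatorname{vol}(G'X)+\operatorname{vol}(G''X)$ complete the proof. $\square$

For compact convex $Q,Q'\subseteq\mathbb R^j$, apply Lemma A.1 to $Q\times Q'$ and the matrix $[\mathrm{Id}\ \ \mathrm{Id}]$. This gives

$$\operatorname{vol}(Q+Q')\le\sum_{I\subseteq\{1,\dots,j\}}\operatorname{vol}(Q_I)\operatorname{vol}(Q'_{I^c}).\tag{7}$$

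*Proof of Lemma 4.2.* Throughout, $U$ has $j\le k$ orthonormal rows.

(a) By the singular value decomposition, $UG=RU'$, where $U'$ has orthonormal rows and $R$ is a $j\times j$ matrix with $\|R\|\le\|G\|$. Hence $\operatorname{vol}(UGX)\le\|G\|^j\mu_j(X)$.

(b) Let $a=[X]_k$ and $b=[X']_k$. Every subset of the rows of $U$ is orthonormal. Applying (7) to $UX$ and $UX'$ therefore gives

$$(j!)^{3/2}\operatorname{vol}\big(U(X+X')\big)\le\sum_{i=0}^j\binom ji^{5/2}a^ib^{j-i}\le\Big(\sum_{i=0}^j\binom jia^{2i/5}b^{2(j-i)/5}\Big)^{5/2}=\big(a^{2/5}+b^{2/5}\big)^{5j/2}.$$

(c) The Cauchy–Binet formula gives $\sum_{|J|=j}(\det U_J)^2=1$. Expanding $(\sum_iw_i)^j$ gives $\sum_{|J|=j}\prod_{i\in J}w_i\le1/j!$. By Lemma A.1 and the Cauchy–Schwarz inequality,

$$\operatorname{vol}\big(U\operatorname{diag}(\sqrt w)X\big)\le\frac{V(X)^j}{j!}\sum_{|J|=j}|\det U_J|\prod_{i\in J}\sqrt{w_i}\le\frac{V(X)^j}{(j!)^{3/2}}.$$

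(d) For any nonempty $J$, apply (7) to $X_J$ and $-X_J$. With $j=|J|$, this gives

$$j!\operatorname{vol}\big((X-X)_J\big)\le V(X)^j\sum_{i=0}^j\binom ji^2\le\big(4V(X)\big)^j.\qquad\square$$
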